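# Power Search Directions under the Ratio Test: Sharp Iteration Exponents for Small Step Fractions and an Exponential Lower Bound for the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract** The algebraically equivalent transformation (AET) $\psi(t)=t^q$ gives Darvay's direction for $q=\frac12$, the classical direction for $q=1$, and the direction of Moussaoui and Achache for $q=\frac32$. Their short-step analyses give bounds of the same order. We show that their worst cases differ widely in a feasible large-update algorithm whose step is a fraction $\rho$ of the distance to the boundary. For $q>\frac12$, $\rho=\rho_0/\sqrt{\ln n}$ with a small constant $\rho_0$, and a target recomputed from the iterate, the algorithm solves convex quadratic optimization problems in $\mathcal O(n^{q/(2q-1)}\log n\,\log(2\sigma (x^0)^Tz^0/\epsilon))$ iterations. The start is any strictly feasible point, and $\sigma$ measures its lack of centrality. The exponent $q/(2q-1)$ is exact. For $0<q\le\frac12$ and every fixed $\rho\in(0,1)$, halving the duality gap of a linear problem can take $2^{\Omega(n)}$ iterations, even from a perfectly centered point.

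**Keywords** Convex quadratic optimization, Interior-point methods, Algebraically equivalent transformation, Ratio test, Lower bounds

**AMS 2010 subject classifications** 90C20, 90C51, 90C60

## 1. Introduction

We study the convex quadratic optimization (CQO) problem

$$(\mathcal P)\qquad \min_x\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\Big\}$$

together with its dual

$$(\mathcal D)\qquad \max_{(x,y,z)}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A$ has full row rank. The case $Q=0$ is linear optimization (LO).

Darvay [2, 3] obtained new directions for interior-point algorithms (IPAs) by applying a function $\psi$ to the centering equations before linearizing them. Many functions have been proposed since, and large classes of them are known to give the usual short-step bound [5]. Moussaoui and Achache [10] used $\psi(t)=t^{3/2}$ on a weighted-path, in the target-following setting of Jansen et al. [6], in order to accept non-centered starting points. Their short-step algorithm was slow in experiments. They obtained good results with a second version, which they did not analyze. It has a constant update parameter $\theta$, keeps no neighborhood, and chooses the step by the ratio test alone.

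This raises a question that short-step bounds of equal order cannot answer. In an algorithm of this second kind, does the choice of $\psi$ change the complexity?

The closest published results known to us are the following. Peng, Roos and Terlaky [11] obtained the exponent $q/(2q-1)$ as an upper bound for power directions, with steps and updates governed by a proximity function. Kojima, Megiddo and Mizuno [8] proved convergence and polynomiality for the classical direction under rules that use only distances to the boundary, though not through a fixed fraction. Todd and Ye [14] gave an $\Omega(n^{1/3})$ lower bound for long-step methods, and Deza et al. [4] constructed central-paths with nearly $\sqrt n$ turns. The exponential examples of Megiddo and Shub [9] start close to the boundary. Those of Allamigeon et al. [1] need a doubly exponential reduction of the gap.

We answer the question for every power $\psi(t)=t^q$, $q>0$, and every fixed $\theta\in(0,1)$. The iterates are feasible, and the primal and dual step-sizes are equal.

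- For $q>\frac12$ and a step fraction $\rho_0/\sqrt{\ln n}$ with $\rho_0$ small, Algorithm 1 below is polynomial, with exponent $q/(2q-1)$. The lack of centrality of the start enters only through a logarithm (Theorem 3.1 and Corollary 3.1).
- This exponent is attained on LO problems (Theorem 4.2). For such fractions, the worst case has exponent $\frac34$ for the direction of [10] and exponent $1$ for the classical direction.
- For $q\le\frac12$, which includes Darvay's direction, the algorithm takes exponentially many iterations in the worst case, for every fixed step fraction (Theorem 4.1).

We know of no earlier polynomial-versus-exponential separation between AET directions. Algorithm 1 recomputes its target from the current iterate, whereas [10] reduces the target on a fixed schedule. Remark 4.1 shows that this difference matters.

Products, quotients and powers of vectors are taken componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $[t]_+=\max\{t,0\}$. As in [10], $\sigma_C(w)=\max(w)/\min(w)$ for $w>0$. Arithmetic is exact.

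Section 2 states the algorithm. Section 3 proves the upper bound, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. A weighted-path following IPA with the ratio test

### 2.1. The weighted-path of CQO

A feasible triple $(x,y,z)$ is strictly feasible if $x,z>0$. We assume that one such triple $(x^0,y^0,z^0)$ is given. We put $v=\sqrt{xz}$, so that the duality gap is $x^Tz=\|v\|^2$.

Fix a weight vector $\omega_0>0$ with $\min(\omega_0)=1$. Its weighted-path consists of the strictly feasible triples with $xz=\omega^2$, where $\omega$ is a positive multiple of $\omega_0$. For $\omega_0=e$ this is the central-path.

### 2.2. The search directions

Newton's method for $\psi(xz)=\psi(\omega^2)$ with $\psi(t)=t^q$ gives the uniquely solvable system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=vp_v,\tag{1}$$

where

$$p_v=\frac1q\big(\omega^{2q}v^{1-2q}-v\big).\tag{2}$$

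The scaled directions $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$ satisfy

$$d_x+d_z=p_v,\qquad d_x^Td_z=\Delta x^TQ\Delta x\ge0.\tag{3}$$

As long as both factors are positive, the arithmetic-geometric mean inequality gives

$$\sqrt{(x+s\Delta x)(z+s\Delta z)}\le v+\tfrac s2p_v.\tag{4}$$

### 2.3. The target and the step-size

Let $\gamma=(1-\theta)^{2q}$. The target $\omega$ is the positive multiple of $\omega_0$ for which

$$\|\omega^{2q}v^{1-2q}\|=\gamma\|v\|.\tag{5}$$

On the weighted-path this is the usual update $\omega=(1-\theta)v$. Targets computed from the iterate are also used, for example, in [12].

For a step fraction $\rho\in(0,1)$, the step-size is

$$\alpha=\rho\,\alpha_{\max},\qquad \alpha_{\max}=\max\{s\le1:\ x+s\Delta x\ge0,\ z+s\Delta z\ge0\}.\tag{6}$$

### 2.4. The generic algorithm

> **Input:** a power $q>0$; parameters $\theta,\rho\in(0,1)$; an accuracy $\epsilon>0$; weights $\omega_0$; a strictly feasible point $(x,y,z)$.
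>
> **while** $x^Tz>\epsilon$ **do**
> - compute $\omega$ from (5);
> - solve (1) and compute $\alpha$ from (6);
> - set $(x,y,z):=(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$;
>
> **endwhile**

Algorithm 1.

## 3. Convergence analysis

In this section $q>\frac12$ and $\rho\le\frac14$. We set

$$\nu=\frac q{2q-1},\qquad \pi=\omega_0^2,\qquad N=\sum_i\pi_i,\qquad L=1+\ln N.$$

The letter $C$ denotes constants that depend only on $q$ and $\theta$, and may change from line to line. A subscript $+$ marks the next iterate.

The first lemma describes one step.

**Lemma 3.1.** We have

$$\alpha\ge\frac{\rho\min(v)}{4\|v\|},\qquad \|v_+\|\le\Big(1-\frac{(1-\gamma)\alpha}{2q}\Big)\|v\|.$$

Moreover, there are numbers $\ell_i\in[0,\rho^2]$ with $\sum_iv_i^2\ell_i\le4\alpha^2\|v\|^2$ such that

$$\frac{(v_+)_i^2}{v_i^2}\ge1-\frac\alpha q+X_i-\ell_i,\qquad X_i:=\frac\alpha{2q}\Big(\frac{\omega_i}{v_i}\Big)^{2q}.\tag{7}$$

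*Proof.* By (2), (3) and (5), both $\|d_x\|$ and $\|d_z\|$ are at most $\|p_v\|\le4\|v\|$. This gives the bound on $\alpha$. The bound on $\|v_+\|$ follows from (4), (5) and the triangle inequality.

Put $a=\alpha\Delta x/x$ and $a'=\alpha\Delta z/z$. Then $a_i,a_i'\ge-\rho$ and $a_i+a_i'=2X_i-\alpha/q$. If $a_ia_i'<0$, the positive factor is at most $\rho+2X_i$, so $-a_ia_i'\le\rho^2+X_i$. Hence (7) holds with $\ell_i=\min\{\rho^2,[-a_ia_i']_+\}$. Finally, (3) gives

$$\sum_iv_i^2[-a_ia_i']_+\le\sum_iv_i^2[a_ia_i']_+\le\tfrac14\alpha^2\|p_v\|^2\le4\alpha^2\|v\|^2.\qquad\square$$

We measure proximity at all scales at once. Put $f=(v/\omega_0)^{2q}$, write $(\omega/\omega_0)^{2q}=\tau e$, and define

$$H=\sum_i\pi_if_i^{-1/\nu},\qquad M=M(f)=\max_{\lambda>0}\ \lambda^{-1-1/\nu}\sum_i\pi_i[\lambda-f_i]_+.$$

Then $X_i=\alpha\tau/(2qf_i)$, and (5) reads $\tau^2H=\gamma^2\|v\|^2$. The function $M$ is nonincreasing in $f$ and homogeneous of degree $-1/\nu$. The algorithm never computes it.

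**Lemma 3.2.** For every $s>0$,

$$\sum_{f_i\le s}\pi_i\le8Ms^{1/\nu}.\tag{8}$$

Furthermore, $H\le8LM$ and $\frac18\min(f)^{-1/\nu}\le M\le N\min(f)^{-1/\nu}$.

*Proof.* Take $\lambda=2s$ and use $1/\nu<2$ to get (8). Now order the $f_i$ increasingly and put $N_i=\pi_1+\dots+\pi_i$. By (8), $f_i^{-1/\nu}\le8M/N_i$. Since $N_1\ge1$, this gives the lower bound on $M$ and also $H\le8M\sum_i\pi_i/N_i\le8LM$. The upper bound on $M$ holds because only $\lambda>\min(f)$ contributes to the maximum. $\square$

The next lemma is the main estimate.

**Lemma 3.3.** There is $\rho_0=\rho_0(q,\theta)>0$ such that, for $\rho\le\rho_0/\sqrt L$,

$$\ln M(f_+)\le\ln M(f)+4\alpha-\frac{\rho}{CN^\nu\sqrt L}.$$

*Proof.* Put $\tilde f_i=f_i(1+X_i-2\ell_i)^q$ and $\tilde M=M(\tilde f)$. Since $\alpha/q\le\frac12$, inequality (7) gives $f_+\ge(1-\alpha/q)^q\tilde f$. Hence $\ln M(f_+)\le\ln\tilde M+4\alpha$. We may therefore assume $\tilde M\ge M/2$.

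Let $\lambda$ attain the maximum that defines $\tilde M$, and let $I=\{i:\tilde f_i<\lambda\}$. For small $\rho_0$ we have $f_i\le2\lambda$ on $I$. Also,

$$(M-\tilde M)\lambda^{1+1/\nu}\ge\sum_{i\in I}\pi_i(\tilde f_i-f_i),\qquad \sum_{i\in I}\pi_i\ge\tfrac12M\lambda^{1/\nu}.\tag{9}$$

If $X_i\ge4\rho^2$, then $\tilde f_i/f_i\ge\sqrt{1+X_i/2}\ge1+\frac16\min\{X_i,1\}$. Otherwise $\tilde f_i/f_i\ge(1+X_i)^q(1-2\ell_i)^q\ge1+\frac13X_i-C\ell_i$. With $I'=\{i\in I:X_i<4\rho^2\}$, it follows that

$$\sum_{i\in I}\pi_i(\tilde f_i-f_i)\ge\frac1C\sum_{i\in I}\pi_i\min\{\alpha\tau,f_i\}-C\sum_{i\in I'}\pi_if_i\ell_i.\tag{10}$$

By (8), the indices with $f_i\le32^{-\nu}\lambda$ have total weight at most $\frac14M\lambda^{1/\nu}$. So, by (9), the first sum on the right of (10) is at least $C^{-1}\min\{\alpha\tau,\lambda\}M\lambda^{1/\nu}$.

On $I'$ we have $\alpha\tau<8q\rho^2f_i$. In particular, $\alpha\tau\le\lambda$ if $I'$ is nonempty. Using $\pi_if_i=v_i^2f_i^{1/\nu-1}$ and Lemmas 3.1 and 3.2, we get

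$$\sum_{i\in I'}\pi_if_i\ell_i\le(2\lambda)^{1/\nu}\,\frac{8q\rho^2}{\alpha\tau}\cdot\frac{4\alpha^2\tau^2H}{\gamma^2}\le C\rho^2L\,\alpha\tau M\lambda^{1/\nu}.$$

For small $\rho_0$, the negative term in (10) is thus at most half the positive one. Consequently

$$\tilde M\le\big(1-C^{-1}\min\{1,\alpha\tau/\lambda\}\big)M.$$

It remains to bound $\alpha\tau/\lambda$. By (9), $\lambda\le(2N/M)^\nu$. By Lemma 3.2, $\min(v)\ge\min(f)^{1/(2q)}\ge(8M)^{1/2-\nu}$. Hence

$$\alpha\tau\ge\frac{\rho\gamma\min(v)}{4\sqrt H}\ge\frac{\rho}{CM^\nu\sqrt L},$$

and the lemma follows. $\square$

**Theorem 3.1.** Let $q>\frac12$, $\theta\in(0,1)$, $\rho\le\rho_0/\sqrt L$ and $0<\epsilon<(x^0)^Tz^0$. From any strictly feasible point of any CQO problem, Algorithm 1 stops after at most

$$C\,\frac{N^{q/(2q-1)}\sqrt L}{\rho}\,\ln\frac{2\sigma\,(x^0)^Tz^0}{\epsilon}$$

iterations, where $\sigma=\sigma_C(v^0/\omega_0)$.

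*Proof.* Let $G_k$ and $M_k$ be the gap and the value of $M$ after $k$ iterations. Put $E=4q/(1-\gamma)$. By Lemma 3.1, each step lowers $E\ln G_k$ by at least $4\alpha$. By Lemma 3.3, each step therefore lowers $\ln M_k+E\ln G_k$ by at least $\rho/(CN^\nu\sqrt L)$.

Since $G_k=\sum_i\pi_if_i^{1/q}$, indices of total weight at least $N/2$ satisfy $f_i\le(2G_k/N)^q$. Thus (8) gives $M_k\ge C^{-1}N(G_k/N)^{1-2q}$. Lemma 3.2 also gives $M_0\le N\sigma^{4q-2}(G_0/N)^{1-2q}$. Therefore

$$(E-2q+1)\ln\frac{G_k}{G_0}\le C\ln(2\sigma)-\frac{k\rho}{CN^\nu\sqrt L}.$$

As $E-2q+1>0$, this proves the theorem. $\square$

**Corollary 3.1.** Let $q>\frac12$, $\omega_0=e$, $n\ge2$, and let $\rho$ be a sufficiently small constant divided by $\sqrt{\ln n}$. Then Algorithm 1 needs

$$\mathcal O\Big(n^{q/(2q-1)}\log n\,\log\frac{2\sigma_C(v^0)\,(x^0)^Tz^0}{\epsilon}\Big)$$

iterations. For $q=\frac32$ the power of $n$ is $\frac34$.

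*Proof.* Apply Theorem 3.1 with $N=n$. $\square$

## 4. Worst-case examples

One family of LO problems gives both lower bounds. If two positive variables have a small product, their sum is nearly the absolute value of their difference. A chain of such pairs therefore folds a linear motion into a zigzag, in the spirit of Klee and Minty [7].

At our starting point all products equal one, so only the coarse folds work. Long steps along a coarse zigzag then reduce the products further down the chain. This activates a finer zigzag, and the process repeats.

### 4.1. The problem

Fix $\Lambda\ge1$. In Sections 4.1 and 4.2, $C$ denotes constants depending only on $\Lambda$. The rational number $\kappa>0$ is chosen sufficiently small in terms of $\Lambda$, and the constants $C$ do not depend on it.

For positive integers $S,J,k,l$, put

$$K=2^k,\quad P=2^l+1,\quad B=32KP,\quad r=J(k+l+1),\quad R_j=\kappa SB^{1-j},\quad h_j=\frac{R_j}{KP}.$$

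Thus $R_{j+1}=h_j/32$ for $j\ge0$. We assume that numbers $\eta,\delta>0$, $v_*\ge0$ and $\rho\in(0,1)$ satisfy

$$r\eta^2\le\kappa,\quad \eta h_1\ge8,\quad \kappa\rho^2P\ge\ln(8B),\quad \delta BP\le\kappa\eta,\quad v_*B^2\le\kappa\eta^2h_J.\tag{11}$$

In particular, $r\le R_1^2=\kappa^2S^2$ and $P\ge8/\rho^2$.

The primal variables are pairs $(\xi_i,\zeta_i)$. There are $r$ *chain pairs*, indexed by $1,\dots,r$, and $S^2$ *driving pairs*, indexed by a set $\mathcal I$. So $x=(\xi,\zeta)$ and $n=2(S^2+r)$. Put

$$u_i=\xi_i-\zeta_i,\qquad g_i=\xi_i+\zeta_i.$$

The chain is divided into $J$ consecutive *levels* of $k+l+1$ pairs each. The pairs of level $j$ receive, in order, the offsets $o_i$ given by

$$h_j\cdot\big(2^{k-1}P,\ \dots,\ 2P,\ P,\ \ 2^{l-1},\ \dots,\ 2,\ 1,\ \ \tfrac32\big).$$

These sum to $R_j-h_j/2$. Hence the offsets of all levels $\ge j$ sum to at most $R_j-h_j/4$. We write $U_j$ for the value $u_i$ of the first pair of level $j$.

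The equality constraints are

$$u_1=\frac1S\sum_{i\in\mathcal I}g_i-2S+R_1,\qquad u_{i+1}=g_i-o_i\quad(1\le i<r),$$

$$u_i=g_i-\frac1{S^2}\sum_{i'\in\mathcal I}g_{i'}+\frac{g_r}S\quad(i\in\mathcal I).$$

They have the form $u=Og+b$. The matrix $O$ is orthogonal, since it preserves sums of squares. We take

$$A=[\,I-O,\ -I-O\,],\qquad c=\tfrac12(-b,\ b),\qquad Q=0.$$

Then $AA^T=4I$, and the data are rational with $\mathcal O(n)$ bits per entry. Let $\Pi$ exchange $\xi$ and $\zeta$.

**Lemma 4.1.** There is a strictly feasible point with $x^0z^0=e$, $z^0=\Pi x^0$ and equal driving pairs, at which $R_1\le u_1\le2R_1$ and $0\le u_i\le4\kappa$ for $i\in\mathcal I$. Steps along (1) with targets proportional to $e$ preserve $z=\Pi x$ and the equality of the driving pairs.

*Proof.* For $d,d'\in\ker A$ we have $2d^T\Pi d'=g^Tg'-u^Tu'=0$. As $\ker A$ has dimension $n/2$, it follows that $\Pi\ker A=\operatorname{range}A^T$. Also $A\Pi c=b$. So $z$ satisfies the dual equations, for some $y$, exactly when $A\Pi z=b$.

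Give all driving pairs a common value $u_0\in[0,4\kappa]$ and set $g_i=\sqrt{u_i^2+4}$ for every pair. Define $u_1,\dots,u_r$ by the constraints. Then $R_1\le u_1\le2R_1$ and $0\le u_{i+1}\le g_i$. Hence $g_r^2\le4R_1^2+4r$, so $g_r/S\in[0,4\kappa]$. The continuous map $u_0\mapsto g_r/S$ thus has a fixed point, which gives the required start.

System (1) is invariant under $(\Delta x,\Delta z)\mapsto(\Pi\Delta z,\Pi\Delta x)$ and under permutations of $\mathcal I$. Uniqueness of its solution proves the last claim. $\square$

### 4.2. Behavior of the iterates

We start at the point of Lemma 4.1 and use targets proportional to $e$. The index $0$ denotes any driving pair. We write $v_i=\sqrt{\xi_i\zeta_i}$, and $p_i$ for the corresponding component of $p_v$.

Join consecutive iterates by segments, and let a step of size $\alpha$ last $\alpha$ units of *time*. A dot denotes the right derivative in time. We make the following assumptions at each iterate such that $|v_0-1|\le1/\Lambda$ holds there and at all earlier iterates.

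- **(A1)** $-\Lambda\le p_0\le-1/\Lambda$.
- **(A2)** $\sum_{i=1}^rp_i^2\le\Lambda^2S^2$, and $p_i\ge-\Lambda v_i$ for all chain pairs.
- **(A3)** Every chain pair has $p_i\le\kappa\eta S$. If $v_i\ge v_*$, then also $p_i\le\delta S$.
- **(A4)** $\alpha\ge\rho\alpha_{\max}$, and the next iterate is strictly feasible.

At an iterate, the last equation of (1) gives

$$\dot\xi_i=\frac{\xi_i\dot u_i+v_ip_i}{g_i},\qquad \dot\zeta_i=\frac{-\zeta_i\dot u_i+v_ip_i}{g_i},\qquad \dot g_i=\frac{u_i\dot u_i+2v_ip_i}{g_i}.\tag{12}$$

Let $t^*$ be the first time at which $u_1=-R_1$. If there is none, let $t^*=\infty$. Only times $t\le t^*$ are considered below.

**Lemma 4.2.** Up to time $t^*$, assumptions (A1)–(A4) apply and the gap exceeds half its initial value. Moreover,

$$t\le6\Lambda\kappa,\qquad \dot u_1\le-\frac S{2\Lambda},\qquad |\dot u_0|\le3\Lambda,\qquad |\dot u_i|\le3\Lambda S\quad(1\le i\le r).$$

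If at an iterate $v_{i'}\le8\eta|u_{i'}|$ for all $1\le i'<i$, then $|\dot u_i|\ge S/(4\Lambda)$. In that case the sign of $\dot u_i$ is determined by the signs of $u_1,\dots,u_{i-1}$.

*Proof.* Put $\chi=1/(8\Lambda^2)$ and suppose that $|u_0|\le\chi$ and $|g_0-2|\le\chi$ have held so far. Then $|v_0-1|\le\chi$.

Since $g_i^2=u_i^2+4v_i^2$, formula (12) and the Cauchy–Schwarz inequality give $\dot g_i^2\le\dot u_i^2+p_i^2$. By (A2), every chain pair therefore has $|\dot u_i|,|\dot g_i|\le|\dot u_1|+\Lambda S$.

Now $\dot u_1=S\dot g_0$ and $\dot u_0=\dot g_r/S$, so $|\dot u_0|\le|\dot g_0|+\Lambda$. By (12), $|\dot g_0-p_0|\le\chi(|\dot g_0|+2\Lambda)$. With (A1) this yields $-2\Lambda\le\dot g_0\le-1/(2\Lambda)$, and the speed bounds follow.

As $u_1$ travels at most $3R_1$, we get $t\le6\Lambda\kappa$. In this time $u_0$ and $g_0$ move by at most $C\kappa$, so the supposition persists. The gap is at least $2S^2v_0^2>\frac32S^2\ge\frac12n$.

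If $v_{i'}\le8\eta|u_{i'}|$, then (12) gives

$$|\dot u_{i'+1}-\operatorname{sgn}(u_{i'})\dot u_{i'}|\le C\eta^2S+16\eta|p_{i'}|.$$

By (A2) and (11), these errors sum to at most $C(r\eta^2+\sqrt r\,\eta)S\le S/(4\Lambda)$. This proves the last claim. $\square$

We next compare level $j$ with exact folding. Put $h=h_j$ and suppose $|U_j|\le R_j$. Starting from $\bar u=U_j$ at the first pair of level $j$, define $\bar u_{i+1}=|\bar u_i|-o_i$. Let

$$d=\operatorname{dist}(U_j/h,\ 2P\mathbb Z)\in[0,P].$$

The first $k$ folds produce a number of modulus $(P-d)h$. The next $l$ folds produce one of modulus $(2-d)h$ if $d\le1$, and of modulus $\operatorname{dist}(d,2\mathbb Z)h$ if $d\ge1$. The output of the level is therefore $hF(d)$, where

$$F(d)=\begin{cases}\frac12-d,&d\le1,\\[2pt] \operatorname{dist}(d,2\mathbb Z)-\frac32,&d\ge1.\end{cases}$$

We use three further properties.

- **(F1)** The pairs of level $j$ have $|\bar u_i|\ge\operatorname{dist}(U_j,h\mathbb Z)$. Indeed, all offsets of the level except the last are multiples of $h$.
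- **(F2)** At most one pair of level $j$ has $|\bar u_i|<h/2$. Indeed, if we omit the last offset, each offset exceeds the sum of the later ones by at least $h$.
- **(F3)** If $d\ge1$, each pair of level $>j$ has $|\bar u_i|=h|F(d)|-o_i'$, with a constant $o_i'\in[0,h/32]$.

**Lemma 4.3.** Suppose that $|U_j|\le R_j$ and that $v_i\le\eta h$ for all pairs of level $\ge j$. Then $|u_i-\bar u_i|\le h/32$ for the pairs of level $j$ and for the first pair of level $j+1$. If $d\ge1$, the same holds for every pair of level $>j$, and these pairs satisfy $h/4\le|u_i|\le g_i\le2h$.

*Proof.* We argue by induction on $i$. Pair $i$ increases the error by at most $g_i-|u_i|\le2\min\{v_i,v_i^2/|u_i|\}$. By (F2), (F3) and the induction hypothesis, all the pairs concerned except one have $|u_i|\ge h/8$. The total error is thus at most $(2\eta+16r\eta^2)h\le h/32$. The last claim follows from (F3), since $\frac12\le|F(d)|\le\frac32$ for $d\ge1$. $\square$

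The following lemma limits the growth of products while the later levels are idle. Put $E_j=\eta h_{j+1}/8$.

**Lemma 4.4.** Let $0\le j<J$, and suppose that $|U_{j+1}|\ge R_{j+1}$ at an iterate $t$. Let $0\le s\le\min\{\alpha,12\Lambda h_j/S\}$. Then every pair of level $>j$ satisfies

$$v_i(t+s)\le\begin{cases}E_j,&v_i(t)<v_*,\\ v_i(t)+\delta Ss,&v_i(t)\ge v_*.\end{cases}$$

*Proof.* The second case follows from (4) and (A3).

For the first case, note that $u_{i+1}\ge|u_i|-o_i$. The bound on the sum of the offsets then gives $g_i\ge h_{j+1}/4$ at time $t$. Put $a=sv_ip_i$, so that $|a|\le Ch_jv_*$. Also $|s\dot u_i|\le Ch_j$. By (12) and (11),

$$v_i(t+s)^2=v_i^2+a+\frac{a^2+au_is\dot u_i-v_i^2s^2\dot u_i^2}{g_i^2}\le CB^2h_{j+1}v_*\le E_j^2.\qquad\square$$

A *$j$-sweep* is a closed time interval during which $U_j$ moves monotonically from one end of $[-R_j,R_j]$ to the other, and which has two further properties.

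- **(a)** Throughout the interval, every pair of a level $j'<j$ has $|u_i|\ge h_{j'}/8$ and $v_i\le\eta h_{j'}$.
- **(b)** Every pair of level $\ge j$ has $v_i\le\eta h_j/2$ up to the first iterate in the interval, or throughout if there is no iterate.

**Lemma 4.5.** During a $j$-sweep, with $h=h_j$, the following hold.

1. $v_i\le\eta h$ for all pairs of level $\ge j$.
2. Every subinterval on which $U_j$ changes by $3h$ has an iterate in its interior.
3. $|\dot U_j|\ge S/(4\Lambda)$ from the first iterate on.

*Proof.* Claim 3 follows from (a) and Lemma 4.2. Let $T$ be the largest initial part of the sweep on which claim 1 holds.

We first prove claim 2 on $T$. A range of length $3h$ contains $[(a-\frac12)h,(a+\frac12)h]$ for two consecutive integers $a$. At least one of them has $d\ne1$, and the folded output has a corner there. So some $\bar u_i$ of level $j$ passes from $\pm h/2$ to $\mp h/2$.

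By Lemma 4.3, $\xi_i\ge h/4$ at one end of this passage and $\zeta_i\ge h/4$ at the other. If no iterate lay in between, $\xi_i$ and $\zeta_i$ would be affine. At the midpoint we would then have $v_i\ge h/8>\eta h$, a contradiction.

Consequently, a step that starts in $T$ spends at most $12\Lambda h/S$ units of time in $T$. All these steps together spend at most $8\Lambda R_j/S$. By (4), (A3) and (11), a step starting with $v_i<v_*$ keeps $v_i\le v_*+C\kappa\eta h\le\eta h/2$ within $T$. The other steps add at most $C\delta R_j\le\eta h/4$ in total. With (b), this gives $v_i\le3\eta h/4$ on $T$. By continuity, $T$ is the whole sweep. $\square$

The next lemma shows that sweeps multiply from one level to the next.

**Lemma 4.6.** For $j<J$, every $j$-sweep contains $K$ disjoint $(j+1)$-sweeps.

*Proof.* Put $h=h_j$. Divide $[-R_j,R_j]$ into $K$ *branches* of length $2Ph$, and each branch into *cells* of length $h$. In a branch, $d\le1$ on the first and last cells, and $d\ge1$ on the $2P-2$ *inner* cells. We find one $(j+1)$-sweep in the last cell of each branch.

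*Step 1: the candidate interval.* While $U_j$ crosses the middle half of the last cell, $F$ runs from $-\frac14$ to $\frac14$. By Lemma 4.3, $U_{j+1}$ therefore passes from below $-R_{j+1}$ to above $R_{j+1}$. Let $t_1<t_2$ be the first times in this crossing at which it equals $-R_{j+1}$ and $R_{j+1}$.

During the crossing, the pairs of level $j$ satisfy (a), by (F1) and Lemmas 4.3 and 4.5. By Lemma 4.2, $\dot U_{j+1}$ has the same sign at all iterates of the crossing. Before the first of them, $U_{j+1}$ is affine. Hence $U_{j+1}$ increases on $[t_1,t_2]$. It remains to verify (b).

*Step 2: there are many long steps.* Let $t_0$ be the first iterate in the inner cells. By Lemma 4.3, $U_{j+1}\le-R_{j+1}$ on $[t_0,t_1]$. So Lemma 4.4 applies to every step that starts in $[t_0,t_1)$, for as long as that step stays in the $j$-sweep.

Call such a step *long* if it lies in the inner cells and $\alpha|\dot u_i|\ge\lambda g_i$ for every pair of level $>j$. Here $g_i$ is taken at the start of the step, and $\lambda=\rho/C\le1$ for a suitable $C$. Consider an inner cell other than the first three and the last three. There are two cases.

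- An iterate lies in its middle half. There all chain pairs have $g_i\ge h/8$ and $v_i\le8\eta|u_i|$. By (12), (A1), (A2) and Lemma 4.2, all the ratios $\dot\xi_i/\xi_i$ and $\dot\zeta_i/\zeta_i$, including the driving ones, are at least $-CS/h$. So (A4) gives $\alpha\ge\rho h/(CS)$. Since $|\dot u_i|\ge S/(4\Lambda)$, and $g_i\le2h$ on the levels $>j$, this step is long.
- One step covers its middle half. By (F3) and Lemma 4.3, each $u_i$ of level $>j$ then changes by at least $h/4$. This step is long too.

By Lemma 4.5, a step meets at most four cells. So there are at least $(2P-8)/4\ge P/4$ long steps.

*Step 3: long steps reduce the products.* Fix a pair of level $>j$ and put $\beta=\alpha p_i/v_i$. By (12),

$$\frac{(v_+)_i^2}{v_i^2}=\Big(1+\frac\beta2\Big)^2-\Big(\frac{\alpha\dot u_i-u_i\beta/2}{g_i}\Big)^2.$$

Consider a long step. If $|\beta|\le\lambda^2/8$, the right side is at most $1+2|\beta|-\lambda^2\le1-\frac34\lambda^2$. If $\beta<-\lambda^2/8$, it is at most $(1-\lambda^2/16)^2$. In both cases $(v_+)_i\le(1-\lambda^2/16)v_i$.

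If $\beta>\lambda^2/8$, then $(v_+)_i\le E_j$. For $v_i<v_*$ this is Lemma 4.4. For $v_i\ge v_*$ we have $\alpha p_i\le C\delta h$, so (4) and (11) give $(v_+)_i\le C\delta h/\rho^2\le E_j$.

Put $V=\max\{v_i,E_j\}$. We have shown that a long step gives $V_+\le\max\{(1-\lambda^2/16)V,\,E_j\}$. By Lemma 4.4, the other steps starting in $[t_0,t_1)$ add at most $C\delta Ph$ to $V$ before time $t_2$. At time $t_0$ we have $V\le\eta h$. So from $t_1$ to the first iterate in $[t_1,t_2]$, or to $t_2$ if there is none, (11) gives

$$V\le\max\{e^{-\lambda^2P/64}\eta h,\ E_j\}+C\delta Ph\le2E_j\le\tfrac12\eta h_{j+1}.$$

This proves (b). $\square$

**Proposition 4.1.** Under (11) and (A1)–(A4), the gap exceeds half its initial value during the first $K^{J-1}$ iterations.

*Proof.* If $t^*=\infty$, this follows from Lemma 4.2. Otherwise, consider the time interval on which $u_1$ decreases from $R_1$ to $-R_1$. Lemma 4.4 with $j=0$ bounds the chain values $v_i$, up to the first iterate of this interval, by $\max\{1,E_0\}+C\delta R_1\le\eta h_1/2$. So the interval is a $1$-sweep.

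By Lemma 4.6 it contains $K^{J-1}$ disjoint $J$-sweeps. By Lemma 4.5, each of them has an iterate in its interior. Lemma 4.2 completes the proof. $\square$

### 4.3. The lower bounds

**Theorem 4.1.** Let $0<q\le\frac12$ and $\theta\in(0,1)$. There is $C=C(q,\theta)$ with the following property. For every $\rho\in(0,1)$ and every integer $J\ge1$, there is an LO problem with $n\le CJ\rho^{-9}$ variables and a starting point with $x^0z^0=e$, on which Algorithm 1 with $\omega_0=e$ needs more than $2^{J-1}$ iterations to halve the gap.

The same holds for any targets $\omega=\hat\omega e$ with $0\le\hat\omega\le1-\theta$, and any step-sizes in $[\rho\alpha_{\max},1]$ that keep the iterates strictly feasible.

*Proof.* We prove the second statement first. Since $2q\le1$, Bernoulli's inequality and (2) give

$$-v_i/q\le p_i\le2(\hat\omega-v_i).$$

By (4) and induction, $v\le e$ at every iterate. Thus $p_i\le2$, and (A1) and (A2) hold with $\Lambda=\max\{3/\theta,1/q\}$.

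Take $k=1$, so that $K=2$ and $B=64P$. Let $l$ be least with $\kappa\rho^2P\ge\ln(8B)$. Then $P=\mathcal O(\rho^{-2}\ln(2/\rho))$. Set

$$\eta=\sqrt{\kappa/r},\qquad \delta=\frac{\kappa\eta}{BP},\qquad S=\lceil2/\delta\rceil,\qquad v_*=0.$$

Then $\eta h_1\ge B$, so (11) holds. Assumption (A3) holds because $2\le\delta S\le\kappa\eta S$. Finally,

$$n=\mathcal O(rP^4)=\mathcal O(JP^4\ln P)=\mathcal O(J\rho^{-9}).$$

Proposition 4.1 now gives the bound.

For Algorithm 1, the inequality $v\le e$ implies $v^{1-2q}\ge v$. So (5) gives $\hat\omega\le1-\theta$, and the same induction applies. $\square$

The theorem also covers the customary target $\hat\omega=(1-\theta)\sqrt{x^Tz/n}$.

**Remark 4.1.** The second algorithm of [10] uses the fixed schedule $\omega:=(1-\theta)\omega$. Start it with $\omega=e$ and suppose $\theta\ge\rho$. Since $v_+\ge(1-\rho)v$, every target satisfies $\omega\le(1-\theta)v$. Hence $-v_i/q\le p_i\le-(1-\gamma)v_i/q$ and $v\le e$. So (A1)–(A3) hold for a suitable $\Lambda$, with the other parameters chosen as above. With this schedule, the exponential bound therefore holds for every $q>0$, including $q=\frac32$. Thus, for such $\theta$, Theorem 3.1 fails if (5) is replaced by the fixed schedule.

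We now show that the exponent in Theorem 3.1 is exact.

**Theorem 4.2.** Let $q>\frac12$ and $\theta\in(0,1)$. There is $\rho_1=\rho_1(q,\theta)>0$ such that, for infinitely many $n$, some LO problem with $n$ variables and a starting point with $x^0z^0=e$ has the following property. For every $\rho\in[1/\ln n,\ \rho_1/\sqrt{\ln n}]$, Algorithm 1 with $\omega_0=e$ needs at least $n^{q/(2q-1)-o(1)}$ iterations to halve the gap.

*Proof.* Choose $\Lambda\ge\max\{8,\,4q/(1-\gamma)\}$ so large that $|v_0-1|\le1/\Lambda$ implies $v_0^{1-2q}\in[\frac12,2]$. Let $S$ be large, and put $k=\lceil\sqrt{\ln S}\,\rceil$. Let $l$ be least with $\kappa P\ge(3\ln S)^2\ln(8B)$. Set

$$\eta^2=\frac{\kappa}{(2\nu+1)\log_2S},\qquad \delta=\frac{\kappa\eta}{BP},\qquad v_*=(\delta S/8)^{-1/(2q-1)}.$$

Let $J$ be largest with $v_*B^2\le\kappa\eta^2h_J$.

Here $P$ is polylogarithmic in $S$, $B=K^{1+o(1)}=S^{o(1)}$, and $v_*=S^{1-2\nu+o(1)}$. Hence $B^J=S^{2\nu-o(1)}$ and $r\le J\log_2B\le(2\nu+1)\log_2S$. So (11) holds, and

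$$K^{J-1}=S^{2\nu-o(1)}=n^{\nu-o(1)}.$$

It remains to check (A1)–(A3). Write $\omega=\hat\omega e$.

By Lemma 3.1, $\|v\|^2\le2(S^2+r)$. Thus $\|p_v\|\le4\|v\|\le8S$, which together with (2) gives (A2). Since $\|v^{1-2q}\|\ge\sqrt2\,Sv_0^{1-2q}$, equation (5) gives

$$-v_0\le qp_0\le\gamma\sqrt{1+r/S^2}-v_0\le-\tfrac12(1-\gamma).$$

This implies (A1).

For (A3), put $C_0=200q/\gamma$ and choose $\rho_1$ so small that $8C_0\rho\le\kappa\eta$. We show by induction that $v_i^{1-2q}\le C_0\rho S$ for all chain pairs. This holds at the start, since $\rho S\ge1$.

Suppose it holds at an iterate. As $rC_0^2\rho^2\le1$, we have $\|v^{1-2q}\|\in[S/2,4S]$. Also $\|v\|\in[S/2,2S]$. So (5) gives $\hat\omega^{2q}\in[\gamma/8,4]$. By Lemma 3.1, $\ell_i\le\rho\sqrt{\ell_i}\le4\rho\alpha S/v_i$, and hence

$$\frac{(v_+)_i^2}{v_i^2}\ge1+\frac\alpha{v_i}\Big(\frac\gamma{16q}v_i^{1-2q}-4\rho S-\frac{v_i}q\Big).$$

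If $v_i^{1-2q}\ge C_0\rho S/2$, then $v_i\le1$, the bracket is nonnegative, and $v_i$ does not decrease. Otherwise $(v_+)_i\ge(1-\rho)v_i$ preserves the bound, because $(1-\rho)^{1-2q}\le2$ for large $S$. This completes the induction.

Finally, $p_i\le8v_i^{1-2q}$. This is at most $8C_0\rho S\le\kappa\eta S$, and it is at most $\delta S$ when $v_i\ge v_*$. So (A3) holds, and Proposition 4.1 applies. $\square$

Table 1 collects the results. Its first row follows from Theorem 4.1 applied with the fraction $1/(2\ln J)$, since that theorem allows longer steps.

| $\psi(t)$ | Upper bound (CQO) | Lower bound (LO) |
|---|---|---|
| $t^q$, $0<q\le\frac12$ (Darvay: $q=\frac12$) | – | $2^{\Omega(n/\log^9n)}$ |
| $t$ (classical) | $\mathcal O(n\log n)$ | $n^{1-o(1)}$ |
| $t^{3/2}$ (Moussaoui–Achache) | $\mathcal O(n^{3/4}\log n)$ | $n^{3/4-o(1)}$ |
| $t^q$, $q>\frac12$ | $\mathcal O(n^{q/(2q-1)}\log n)$ | $n^{q/(2q-1)-o(1)}$ |

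Table 1. Worst-case number of iterations of Algorithm 1 to halve the gap from a point on the central-path. Here $\theta$ is fixed, $\rho$ is a small constant divided by $\sqrt{\ln n}$, and the lower bounds hold for infinitely many $n$.

## 5. Conclusion

We determined how the power in the AET affects a feasible large-update algorithm controlled by the ratio test. For step fractions that are a small multiple of $(\log n)^{-1/2}$, the algorithm is polynomial exactly when $q>\frac12$, and its worst-case exponent is then $q/(2q-1)$. For $q\le\frac12$ it is exponential in the worst case, for every fixed step fraction.

The threshold has a simple cause. The component $(p_v)_i$ stays bounded as $v_i\to0$ exactly when $q\le\frac12$. A bounded centering term cannot restore the products that long zigzag steps wear down.

Our upper bound does not cover constant step fractions, infeasible iterates, or separate primal and dual step-sizes. It also does not improve the $\sqrt n$ bound of short-step methods. Extending the classification to semidefinite optimization is a natural next problem.
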